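# Manifold Learning: Collapse without Loss of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplacian Eigenmap sends a long, thin planar domain to a set that looks like a curve. We ask whether the short coordinate is then lost. For convex domains of large aspect ratio, we show that the answer is governed by the ratio between the curvatures of the two long sides, and that the critical ratio is 2. The first two Neumann eigenfunctions can remain injective as the domain is stretched only if one side is everywhere at least twice as curved as the other. Conversely, they embed every sufficiently stretched domain that has two $C^2$ sides meeting at two corners and satisfies this inequality strictly. In that case, an explicit transformation of the output recovers the domain up to an affine map, with an error that vanishes as the aspect ratio grows. We also give the consequences for random samples.

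## 1. Introduction

Spectral methods of dimension reduction, such as Laplacian Eigenmap (LEM; Belkin and Niyogi, 2003) and Diffusion Maps (Coifman and Lafon, 2006), use the lowest eigenvectors of a graph Laplacian as coordinates for the data. Elongated data are known to cause difficulties. Goldberg, Zakai, Kushnir and Ritov (2008) showed that the normalization of the output can make a folded one-dimensional configuration cheaper than any normalized affine copy of the sample. On a rectangle of aspect ratio greater than 2, the first two nonconstant eigenfunctions depend only on the long coordinate, and the output is exactly a curve.

The question of this paper is whether an output that looks like a curve has in fact lost a dimension. A rectangle has an exact product structure. On other domains the output is a thin band, and the position of a point inside this band might still determine its short coordinate.

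The collapse, noted also by Gerber et al. (2007), is now called the repeated eigendirection problem. It is usually described as a drop in the rank of the Jacobian (Meilă and Zhang, 2023), and is treated by replacing the second eigenvector with a later one (Dsilva et al., 2018; Chen and Meilă, 2019). General embedding theorems use a number of eigenfunctions whose bound deteriorates as the manifold becomes thin (Bates, 2014; Portegies, 2016). The closest result for exactly two eigenfunctions is due to Li (2026). It gives global coordinates on simply connected planar Hölder domains whose first positive Neumann eigenvalue is double. Domains near a ball, where this eigenvalue may split, are treated in arXiv:2612.20350, Section 8.4. Neither result covers thin convex domains, whose low eigenvalues are simple and well separated.

Neumann eigenfunctions of thin domains have been compared with one-dimensional eigenfunctions in order to locate nodal lines (Jerison, 2000) and extrema (Krejčiřík and Tušek, 2019). Formal expansions across a narrow channel appear in the theory of diffusion (Kalinay and Percus, 2006). The one-dimensional limit does not decide injectivity, which turns out to depend on a term of fourth order in the width. To our knowledge, no convex planar domains of unbounded aspect ratio were known to be embedded by their first two eigenfunctions.

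Section 2 describes the eigenmap, and Section 3 discusses criteria for its success. Section 4 explains the mechanism on a lens. Section 5 treats general convex domains, and Section 6 treats recovery of the sample. Section 7 concludes, and the technical proofs are in the Appendix.

There are two main results. The first is a curvature criterion for injectivity, with the sharp constant 2 (Theorems 5.1 and 5.3). The second is that, when the criterion holds, the distribution of the collapsed output determines the domain asymptotically, up to an affine map (Theorem 6.1).

## 2. Description of the eigenmap

Given a sample from a planar domain, LEM joins nearby points and minimizes $\sum w_{ij}\|y_i-y_j\|^2$ subject to $Y'DY=I$ and $Y'D\mathbf 1=0$. Here $D$ is the degree matrix. For a large uniform sample, the two columns of $Y$ approximate, up to scale, the first two nonconstant Neumann eigenfunctions. We work with this limit and return to samples in Section 6.2.

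Fix a bounded convex domain of area one,
$$\Omega=\{(x,y):0<x<1,\ g_-(x)<y<g_+(x)\},\qquad h=g_+-g_- ,$$
and let $\Omega_\varepsilon=\{(x,\varepsilon y):(x,y)\in\Omega\}$. The aspect ratio of $\Omega_\varepsilon$ is of order $1/\varepsilon$. Let $0<\lambda_1^\varepsilon\le\lambda_2^\varepsilon\le\cdots$ be its positive Neumann eigenvalues, with eigenfunctions $\varphi_k$ of mean square one. The *eigenmap* is
$$\Psi_\varepsilon=(\varphi_1,\varphi_2):\overline{\Omega}_\varepsilon\to\mathbb R^2 .$$

The bending of the two sides is described by the nonnegative measures $\mu_+=-g_+''$ and $\mu_-=g_-''$ on $(0,1)$. Where $g_\pm$ are $C^2$, we denote their densities by $\kappa_\pm$. The sides of $\Omega_\varepsilon$ then have curvatures $\varepsilon\kappa_\pm(1+O(\varepsilon^2))$.

We call $\Omega$ *pointed* if $g_\pm\in C^2[0,1]$ and $h(0)=h(1)=0$. In this case $h(x)$ is comparable to $x(1-x)$. We call $\Omega$ *lopsided* if it is pointed and
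$$\kappa_+>2\kappa_-\ \text{ on }[0,1],\qquad\text{or}\qquad \kappa_->2\kappa_+\ \text{ on }[0,1].$$

Let $0<\lambda_1\le\lambda_2\le\cdots$ be the positive eigenvalues of $-(hu')'=\lambda hu$ with natural boundary conditions. Normalize the eigenfunctions by $\int_0^1hu_k^2=1$, and define
$$W=\lambda_2u_2u_1'-\lambda_1u_1u_2' .$$

**Lemma 2.1.**

(a) *Each $\lambda_k$ is simple, $u_k$ is Lipschitz, and $u_k(0)u_k(1)\neq0$. The signs can be chosen so that $u_1'>0$ and $W>0$ on $(0,1)$. If $\Omega$ is pointed, then $u_k'/h$ and $W/h^3$ extend continuously to $[0,1]$, and $u_1'/h$ and $W/h^3$ are positive there.*

(b) *As $\varepsilon\to0$, we have $\lambda_k^\varepsilon\to\lambda_k$. With suitable signs, $\varphi_k(x,\varepsilon y)\to u_k(x)$ uniformly on $\Omega$.*

These facts are essentially standard. In particular, the sign of $W$ is an instance of the classical fact that the Wronskian of two consecutive Sturm–Liouville eigenfunctions does not vanish (see Adler, 1994). A proof is given in Appendix A.1. We use these signs throughout.

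## 3. Criteria for success

Goldberg et al. (2008) regard an output as successful if it resembles an affine image of the sample. By Lemma 2.1, the set $\Psi_\varepsilon(\Omega_\varepsilon)$ shrinks to the curve $(u_1,u_2)$. In this sense LEM fails on every sufficiently stretched convex domain.

A weaker requirement is that $\Psi_\varepsilon$ be injective, so that the output still identifies the input point. We say that $\Psi_\varepsilon$ *folds* if it maps two disjoint nonempty open sets diffeomorphically onto the same set. After a fold, no processing of the output can identify all the input points.

Injectivity alone does not tell a user how to invert the map, since the domain is unknown. We therefore also ask for an inverse that is computed from the distribution of the output alone. The affine criterion can then be applied to the processed output.

## 4. Analysis of the parabolic lens

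In this section we consider the lens
$$g_+=6\alpha\,x(1-x),\qquad g_-=-6(1-\alpha)\,x(1-x),\qquad \tfrac12\le\alpha\le1 .$$
All these lenses have the same height function $h$. Their eigenmaps therefore collapse to the same curve.

### 4.1 Conformal coordinates

The following notation applies to every convex $\Omega$. Let $S=\{s+it:0<t<1\}$. Choose boundary points $p_0,p_1$ of $\Omega_\varepsilon$ with abscissas $0$ and $1$, and let $f:S\to\Omega_\varepsilon$ be conformal with $f(-\infty)=p_0$ and $f(+\infty)=p_1$. Set
$$\rho=|f'|^2,\qquad \xi(s)=\operatorname{Re}f(s+i/2).$$
We write $\varphi_k$ also for $\varphi_k\circ f$. Thus $-\Delta\varphi_k=\lambda_k^\varepsilon\rho\varphi_k$ in $S$, with Neumann conditions. The Jacobian of the eigenmap in these coordinates is
$$J=\varphi_{1,s}\varphi_{2,t}-\varphi_{2,s}\varphi_{1,t}.$$
Functions of $x$, such as $h$, $u_k$ and $\kappa_\pm$, are evaluated at $\xi(s)$.

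### 4.2 Main result for the lens

**Theorem 4.1.** *If $\alpha>2/3$, then $\Psi_\varepsilon$ is a homeomorphism onto its image for all small $\varepsilon$. If $\alpha<2/3$, then $\Psi_\varepsilon$ folds for all small $\varepsilon$.*

This is a special case of Theorem 5.3. Here we explain informally where the constant comes from.

The transverse derivative $\varphi_{k,t}$ vanishes on both edges of $S$, and $-\Delta\varphi_{k,t}\approx\lambda_k\rho_tu_k$. The function $\rho_t/\rho$ is harmonic, with boundary values proportional to $-\kappa_-$ and $\kappa_+$. It varies slowly in $s$, so it is nearly linear in $t$. Hence $\varphi_{k,t}$ is nearly proportional to $\lambda_ku_kq$, where $-q_{tt}=t\kappa_+-(1-t)\kappa_-$ and $q=0$ at $t=0,1$. Explicitly,
$$q=\kappa_+m_+(t)-\kappa_-m_-(t),\qquad m_+(t)=\frac{t(1-t)(1+t)}6,\qquad m_-(t)=\frac{t(1-t)(2-t)}6. \tag{1}$$
Since $\varphi_{k,s}$ is nearly proportional to $u_k'$, the Jacobian is nearly a positive multiple of $Wq$. The factor $W$ is positive. The ratio $m_-/m_+$ decreases from $2$ to $1/2$, so $q$ changes sign exactly when $1/2<\kappa_+/\kappa_-<2$.

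## 5. Analysis for general convex domains

### 5.1 A necessary condition

The first result requires no smoothness.

**Theorem 5.1.** *Let $\Omega$ be any convex domain as in Section 2. If $\Psi_\varepsilon$ is injective on $\Omega_\varepsilon$ for a sequence $\varepsilon\to0$, then $\mu_+\ge2\mu_-$ or $\mu_-\ge2\mu_+$ as measures on $(0,1)$.*

The proof is in Appendix A.4.

**Corollary 5.2.** *The eigenmap is non-injective for all small $\varepsilon$ in each of the following cases.*

(a) *$\Omega$ is centrally symmetric and $\mu_+\ne0$.*

(b) *$\partial\Omega$ is $C^2$, with positive curvature, near its leftmost point.*

*Proof.* In case (a), the two measures give equal mass to each interval $[\delta,1-\delta]$, and this mass is positive for small $\delta$. In case (b), $\kappa_\pm$ equals the curvature of $\partial\Omega$ multiplied by $(1+g_\pm'^2)^{3/2}$. As $x\to0$ we have $|g_\pm'|\to\infty$ and $g_+'/g_-'\to-1$. Hence $\kappa_+/\kappa_-\to1$. In both cases Theorem 5.1 applies. ∎

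### 5.2 A sufficient condition

**Theorem 5.3.**

(a) *Let $\Omega$ be lopsided. For all small $\varepsilon$, the map $\Psi_\varepsilon$ is a homeomorphism of $\overline\Omega_\varepsilon$ onto its image and a diffeomorphism in the interior. The image has area*
$$(1+o(1))\,\frac{\varepsilon^4}{12}\int_0^1h^3W\,|\kappa_+-\kappa_-|\,dx .$$

(b) *Suppose that $g_\pm$ are $C^2$ near $x_0\in(0,1)$, and that $\kappa_+<2\kappa_-$ and $\kappa_-<2\kappa_+$ at $x_0$. Then $\Psi_\varepsilon$ folds for all small $\varepsilon$.*

The theorem rests on the following estimates, proved in Appendices A.3 and A.5. Their main feature is that they are uniform up to the two corners, where $J$ vanishes like $h^7$.

**Proposition 5.4.** *Suppose that $\Omega$ is pointed and $I=[0,1]$, or that $g_\pm$ are $C^2$ near a compact interval $I\subset(0,1)$. For $\xi\in I$, the functions $\varphi_1,\varphi_2$ are $C^1$ up to the edges of $S$. Uniformly for $\xi\in I$ and $0\le t\le1$,*
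$$\varphi_{k,s}=\varepsilon h\,(u_k'+o(h)),\qquad \varphi_{k,t}=O(\varepsilon^4h^3), \tag{2}$$
$$J=\tfrac13\,\varepsilon^5h^4W\,t(1-t)\big[(1+t)\kappa_+-(2-t)\kappa_-+o(1)\big]. \tag{3}$$

*Proof of Theorem 5.3.* (a) After a reflection, we may assume that $\kappa_+>2\kappa_-$. The bracket in (3) is at least $\min(\kappa_+-2\kappa_-)+o(1)$, so $J>0$ in $S$ for small $\varepsilon$. By (2) and Lemma 2.1, $\varphi_{1,s}>0$ on the closed strip.

Along each horizontal line, $\varphi_1$ therefore increases from $a_0=\varphi_1(p_0)$ to $a_1=\varphi_1(p_1)$. The values $a_0$ and $a_1$ are taken only at the corners. For $a_0<a<a_1$, the level set $\{\varphi_1=a\}$ is a single $C^1$ curve $s=\sigma_a(t)$, $0\le t\le1$. On this curve,
$$\frac{d}{dt}\varphi_2(\sigma_a(t),t)=\frac{J}{\varphi_{1,s}}, \tag{4}$$
which is positive for $0<t<1$. Hence $\Psi_\varepsilon$ is injective on the compact set $\overline\Omega_\varepsilon$, and is a homeomorphism onto its image. To obtain the area, integrate (3), using $\int_0^1m_\pm=1/24$ and $\xi'=\varepsilon h(1+O(\varepsilon))$ (Lemma A.1).

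(b) By (2), the level curve of $\varphi_1$ through the midline point with $\xi=x_0$ crosses the strip. Along it, $s$ changes by $O(\varepsilon^3)$. By (3) and (4), the derivative of $\varepsilon^{-4}\varphi_2$ along this curve converges uniformly to a positive multiple of $q(x_0,t)$. This limit is negative on an interval $(0,t_*)$ and positive on $(t_*,1)$. So, for small $\varepsilon$, the function $\varphi_2$ takes the same value at two interior points of the curve at which $J\ne0$. The inverse function theorem gives a fold. ∎

### 5.3 Higher dimensions

Let $\Omega$ be lopsided and $\varepsilon$ small, and put $L=\pi/\sqrt{\lambda_2^\varepsilon}$. The convex domain $\Omega_\varepsilon\times(0,L)^{d-2}$ has exactly $d$ positive Neumann eigenvalues that do not exceed $\lambda_2^\varepsilon$. The eigenfunctions are $\varphi_1$, $\varphi_2$ and $\cos(\pi x_j/L)$ for $j=3,\dots,d$. Thus, in every dimension $d\ge2$, there are convex domains of arbitrarily large aspect ratio that are embedded by their first $d$ nonconstant eigenfunctions.

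## 6. Recovery of the sample

### 6.1 Recovery from the distribution of the output

Let $(Y_1,Y_2)$ be the image under $\Psi_\varepsilon$ of a uniform point of $\Omega_\varepsilon$. We construct a map $\mathcal D$ from the law of $(Y_1,Y_2)$, without using $\Omega$ or $\varepsilon$. There are three steps.

The first step finds the long coordinate and the height. Let $p$ be the density of $Y_1$ on its range $(a_0,a_1)$, and set
$$T(a)=\int_a^{a_1}a'p(a')\,da',\qquad Z=\int_{a_0}^{a_1}\sqrt{p/T},\qquad \hat x(a)=\frac1Z\int_{a_0}^{a}\sqrt{p/T}.$$
(The ratio $T/p$ is the Stein kernel of $Y_1$.) Let $\hat h$ be the least concave majorant on $[0,1]$ of the function $\hat x(a)\mapsto Z\sqrt{p(a)T(a)}$.

The second step finds the relative position across the domain. As in the transformation of Rosenblatt (1952), set
$$\hat t(a,b)=P(Y_2\le b\mid Y_1=a).$$

The third step finds the center line. Given $Y_1=a$, the variable $Y_2$ ranges over an interval. Let $\beta(a)\in(0,1)$ be the relative position of its conditional median in that interval, and put
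$$\gamma(\hat x(a))=\frac1{16\,(1-2\beta(a))}.$$
Let $\hat c$ solve $\hat c''=\gamma\,\hat h''$ in the sense of measures, with $\hat c(0)=\hat c(1)=0$. Finally, define
$$\mathcal D(a,b)=\Big(\hat x,\ \hat c(\hat x)+\big(\hat t-\tfrac12\big)\hat h(\hat x)\Big).$$

**Theorem 6.1.** *Let $\Omega$ be lopsided, with $\kappa_+>2\kappa_-$. Let $y=l(x)$ be the line through its two corners. Then $\mathcal D$ is well defined for small $\varepsilon$, and*
$$\sup_{(x,y)\in\Omega}\big\|\mathcal D(\Psi_\varepsilon(x,\varepsilon y))-(x,\,y-l(x))\big\|\longrightarrow0\qquad(\varepsilon\to0).$$

The proof is in Appendix A.6. Changing the sign of an eigenfunction, or interchanging $\kappa_+$ and $\kappa_-$, only reflects the limit. The processed output therefore meets the affine criterion of Section 3, while the raw output converges to a curve.

### 6.2 Random samples

Fix a small $\varepsilon$, and let $x_1,x_2,\dots$ be independent uniform points in $\Omega_\varepsilon$. Take $w_{ij}=1$ when $\|x_i-x_j\|\le r_n$ and $w_{ij}=0$ otherwise, where
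$$r_n\to0,\qquad r_n\,n^{1/2}(\log n)^{-3/4}\to\infty .$$
Let $y_1,\dots,y_n$ be the output of LEM, with each coordinate scaled to mean square one.

We use a result of García Trillos and Slepčev (2018, Theorem 1.5 and Corollary 1.7). On a bounded connected Lipschitz domain, these eigenvectors are almost surely precompact in their $TL^2$ metric, and every cluster point is a Neumann eigenfunction of the same index. Our eigenvalues are simple and our eigenfunctions are continuous on $\overline\Omega_\varepsilon$. Hence, with suitable signs,
$$\frac1n\sum_{i=1}^n\|y_i-\Psi_\varepsilon(x_i)\|^2\to0\quad\text{almost surely}. \tag{5}$$

**Corollary 6.2.** *For a bounded continuous $R:\mathbb R^2\to\mathbb R^2$, let $e_n(R)=n^{-1}\sum_i\|R(y_i)-x_i\|^2$. Under the hypothesis of Theorem 5.3(a), there is an $R$ with $e_n(R)\to0$ almost surely. Under the hypothesis of Theorem 5.3(b), there is a $\delta>0$ such that $\lim e_n(R)\ge\delta$ almost surely for every $R$.*

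*Proof.* By (5) and the law of large numbers, $e_n(R)\to E\|R(\Psi_\varepsilon(x_1))-x_1\|^2$. In the first case, take a bounded continuous extension of $\Psi_\varepsilon^{-1}$. In the second case, the fold gives $x_1$ a positive conditional variance given $\Psi_\varepsilon(x_1)$, with positive probability. The mean of this variance is a lower bound for the limit. ∎

## 7. Concluding remarks

We asked whether a collapsed eigenmap has lost the short coordinate. For thin convex domains, a fold occurs wherever the two sides have curvatures within a factor of 2 of each other. On a lopsided domain nothing is lost, however large the aspect ratio. There the second eigenfunction, which appears to repeat the first, carries the entire short coordinate.

Our results have two limitations. First, Theorems 5.1 and 5.3 do not decide the cases of equality, such as the lens with $\alpha=2/3$, nor all domains with rougher boundaries. Some strictness is necessary, since the rectangle has $\mu_+=\mu_-=0$ and is mapped onto a curve.

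Second, the sample size tends to infinity before $\varepsilon$ tends to zero. The short coordinate is stored in a band whose thickness is of order $\varepsilon^4$, so reading it requires very accurate eigenvectors. We give no bound on the sample size needed for this.

## Appendix A. Detailed proofs

Constants $C,c>0$ may depend on $\Omega$, on $k$ and on the interval $I$ below, but not on $\varepsilon$.

### A.1 Proof of Lemma 2.1

(a) The form domain of the one-dimensional problem consists of the functions in $H^1(\Omega)$ that do not depend on $y$. The spectrum is therefore discrete. The weak equation gives
$$hu_k'(x)=-\lambda_k\int_0^xhu_k=\lambda_k\int_x^1hu_k . \tag{6}$$

For $x'\le x\le1/2$, concavity gives $h(x')\le2h(x)$ and $h(x)\ge cx$. By (6) and the Cauchy–Schwarz inequality, $u_k'$ is bounded on $(0,1/2]$. Moreover, $|u_k'(x)|\le2\lambda_kx\max_{[0,x]}|u_k|$. Thus $u_k(0)=0$ would force $u_k\equiv0$, which also proves simplicity. The other endpoint is treated in the same way.

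By Courant's theorem, $u_k$ has at most $k$ zeros in $(0,1)$. The function $hu_k'$ vanishes at both endpoints, so by Rolle's theorem it has at most $k-1$ interior zeros. Next, $hW$ vanishes at both endpoints, and
$$(hW)'=(\lambda_2-\lambda_1)\,hu_1'u_2' . \tag{7}$$
The right side has at most one interior zero. By Rolle's theorem again, $W$ has none.

If $\Omega$ is pointed, (6) gives $u_k'(x)/x\to-\lambda_ku_k(0)/2\ne0$ as $x\to0$. Then (7) shows that $W/x^3$ has a nonzero limit. The same argument applies at $x=1$.

(b) On $\Omega$, the rescaled eigenfunctions belong to the form $\int(\varphi_x^2+\varepsilon^{-2}\varphi_y^2)$. Test functions of $x$ alone give $\lambda_k^\varepsilon\le\lambda_k$. By Rellich's theorem, subsequences converge in $L^2$, and weakly in $H^1$, to orthonormal functions of $x$. These solve the one-dimensional equation, with eigenvalues at most $\lambda_k$. Induction on $k$ identifies them as $\pm u_k$, and shows that $\lambda_k^\varepsilon\to\lambda_k$.

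The Neumann heat semigroup of a convex domain satisfies $\|\nabla e^{\tau\Delta}v\|_\infty\le(2\tau)^{-1/2}\|v\|_\infty$ (see Ambrosio et al., 2014, Section 6). Hence the rescaled $\varphi_k$ has Lipschitz constant at most $C\|\varphi_k\|_\infty$ on $\Omega$. It follows that $|\varphi_k|\ge\|\varphi_k\|_\infty/2$ on a subset of $\Omega$ of area at least $c$, so $\|\varphi_k\|_\infty\le C$. The Arzelà–Ascoli theorem gives uniform convergence. ∎

### A.2 Estimates for the conformal map

We treat two cases together.

- **(L)** $\Omega$ is arbitrary, and $I$ is a compact subinterval of $(0,1)$.
- **(P)** $\Omega$ is pointed, and $I=[0,1]$.

The *smooth case* means (P), or (L) with $g_\pm$ of class $C^2$ near $I$. In case (L), any estimate may also be used on a slightly larger interval.

We use the following classical facts about conformal maps onto convex domains (Pommerenke, 1992, Chapter 3). The map $f$ extends to a homeomorphism of the closures, with $\pm\infty$ included. The function $\theta=\arg f'$ is the Poisson integral of the tangent directions $\theta_-(s)$ and $\theta_+(s)$ on the lower and upper edges. These lie in $[-\pi/2,\pi/2]$, with $\theta_-$ nondecreasing and $\theta_+$ nonincreasing.

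In particular, $\xi'>0$. The measures $\nu_-=d\theta_-$ and $\nu_+=-d\theta_+$ are nonnegative and have mass at most $\pi$. The Poisson kernels of the two edges are
$$P_-(s,t)=\frac{\sin\pi t}{2(\cosh\pi s-\cos\pi t)},\qquad P_+(s,t)=P_-(s,1-t),$$
and their integrals in $s$ are $1-t$ and $t$, respectively. The Cauchy–Riemann equations give
$$\rho_t=2\rho M,\qquad M=-\theta_s=P_+*\nu_+-P_-*\nu_- , \tag{8}$$
where the convolution is in $s$. Put $B_s=(s-1,s+1)\times(0,1)$.

**Lemma A.1.** *Uniformly for $\xi(s)\in I$, the following hold.*

(i) $\xi'=\varepsilon h(1+O(\varepsilon))$ *and* $f(s+it)=\xi+i\varepsilon(g_-+th)+O(\varepsilon^2h)$.

(ii) $|\nabla\log\rho|\le C\varepsilon/(t(1-t))$ *and* $\|\rho/(\varepsilon h)^2-1\|_{L^3(B_s)}=O(\varepsilon)$.

(iii) *In the smooth case,* $\rho=(\varepsilon h)^2(1+O(\varepsilon))$ *and* $\rho_t=2\varepsilon^4h^3[t\kappa_+-(1-t)\kappa_-+o(1)]$.

*Moreover, for every convex $\Omega$ and every $\psi\in C_c(0,1)$,*
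$$\varepsilon^{-1}\int\psi(\xi)\,d\nu_\pm\longrightarrow\int\psi\,d\mu_\pm . \tag{9}$$

*Proof.* Let $\ell(s)=|f'(s+i/2)|$. The domain $\Omega_\varepsilon$ lies in a strip of width $C\varepsilon$, so the Schwarz–Pick lemma gives $\ell\le C\varepsilon$. Thus $\xi'\le C\varepsilon$ everywhere.

We first show that $|\theta|\le C\varepsilon$ for $\xi\in I$. In case (P), this holds for all the boundary values. In case (L), take $[a,b]\subset(0,1)$ containing $I$ in its interior. The boundary values of $\theta\circ f^{-1}$ over $[a,b]$ are $O(\varepsilon)$. On $\Omega_\varepsilon\cap\{a<x<b\}$, compare $\pm\theta\circ f^{-1}$ with the harmonic function
$$C\varepsilon+C\big(e^{-c(x-a)/\varepsilon}+e^{-c(b-x)/\varepsilon}\big)\cos(cy/\varepsilon),\qquad c=1/\sup\nolimits_\Omega|y| .$$
This gives $|\theta\circ f^{-1}|\le C\varepsilon$ over any fixed compact subinterval of $(a,b)$. The cross-cuts $f(s+i[0,1])$ with $\xi(s)\in I$ lie over such a subinterval. Indeed, Schwarz–Pick gives $|f'|\le C\varepsilon/\sin\pi t$, so a cross-cut reaches height $t$ within distance $C\varepsilon\log(1/(t(1-t)))$ of its midpoint. We use this only for $\varepsilon^2\le t\le1-\varepsilon^2$. On the remaining part of $S$, we instead use monotonicity of $\theta_\pm$ as follows.

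The bound just proved gives $|\theta(s',1/2)|\le C\varepsilon$ for all $|s'-s|\le c/\varepsilon$, and likewise at the heights $t=1/4$ and $t=3/4$. Let $x_-(s)=\operatorname{Re}f(s)$ and $x_+(s)=\operatorname{Re}f(s+i)$. Seen from $f(s+i/2)$, the part of $\partial\Omega_\varepsilon$ at horizontal distance more than $\delta$ has harmonic measure $O(e^{-c\delta/\varepsilon})$, by the same barrier. Each of the four boundary half-lines that start at $s$ or $s+i$ has harmonic measure $1/4$. Since $x_\pm$ are nondecreasing, this forces $x_\pm(s)=\xi(s)+O(\varepsilon)$. Hence $|\theta_\pm(s')|\le C\varepsilon$ for $|s'-s|\le c/\varepsilon$, after decreasing $c$. The Poisson formula now gives $|\theta|\le C\varepsilon$ on all of $B_s$.

The interior gradient estimate yields
$$|\nabla\log|f'||=|\nabla\theta|\le \frac{C\varepsilon}{t(1-t)} .$$
Therefore $|\ell'/\ell|\le C\varepsilon$ and
$$\big|\log(|f'|/\ell)\big|\le C\varepsilon\log\frac1{t(1-t)} . \tag{10}$$
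Integration in $t$ gives $f(s+it)-f(s)=i\ell\,(t+O(\varepsilon))$. The points $f(s)$ and $f(s+i)$ lie on the two graphs, and their abscissas are $x_\pm=\xi+O(\varepsilon\ell)$. Comparing their heights gives $\ell(1+O(\varepsilon))=\varepsilon h(\xi)+O(\varepsilon^2\ell)$. This and (10) prove (i) and (ii).

Next, $\theta_\pm(s)=\arctan(\varepsilon g_\pm'(x_\pm(s)))$ almost everywhere. The monotone functions $\varepsilon^{-1}\arctan(\varepsilon g_\pm')$ converge locally uniformly to $g_\pm'$, and $x_\pm-\xi=O(\varepsilon^2)$. This proves (9).

In the smooth case, (10) gives $|f'|\le C\varepsilon(t(1-t))^{-1/2}$. By the Hardy–Littlewood argument, $f$ is $\frac12$-Hölder on $\overline B_s$ with constant $C\varepsilon$. Since $g_\pm'$ are Lipschitz, $\theta_\pm$ are also locally $\frac12$-Hölder with constant $C\varepsilon$. The Poisson formula then improves the gradient bound to $|\nabla\theta|\le C\varepsilon(t(1-t))^{-1/2}$, which is integrable in $t$.

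Hence $f'=\varepsilon h(1+O(\varepsilon))$ uniformly, and $x_\pm'=\varepsilon h(1+O(\varepsilon))$ almost everywhere. Thus $\nu_\pm$ has density $\varepsilon^2h(\kappa_\pm+o(1))$. Inserting this in (8) gives (iii), by the following observation. ∎

**Slow variation.** In case (P), part (i) shows that the logarithms of $\xi$, $1-\xi$ and $h(\xi)$ have $s$-derivatives $O(\varepsilon)$. In case (L), the same holds within distance $c/\varepsilon$ of $\{\xi\in I\}$. All our kernels decay exponentially in $s-s'$. Consequently, powers of these functions can be taken outside the integrals with relative error $o(1)$. Continuous functions of $\xi$ can be taken outside with error $o(1)$. In case (L), sources of bounded mass at distance more than $c/\varepsilon$ contribute $O(e^{-c/\varepsilon})$.

### A.3 Derivatives of the eigenfunctions

Write $z=s+it$ and $z'=s'+it'$. Define
$$N=\sum_{n\ge1}\frac{e^{-n\pi|s-s'|}}{n\pi}\cos n\pi t\,\cos n\pi t',\qquad G=\sum_{n\ge1}\frac{e^{-n\pi|s-s'|}}{n\pi}\sin n\pi t\,\sin n\pi t' .$$
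Then $G$ is the Dirichlet Green function of $S$, $\partial_tN=-\partial_{t'}G$, and $\int_0^1N\,dt'=0$. With $\omega=e^{-2|s-s'|}/|z-z'|$, we have
$$|\nabla_zN|\le C\omega,\qquad 0\le G\le C\,t(1-t)\,\omega . \tag{11}$$
For $|s-s'|\ge1$ these bounds follow from the series, which also gives $|\partial_tN|\le Ct(1-t)\omega$ there. For $|s-s'|\le1$, use the logarithmic singularities of $N$, and compare $G$ with the Green function of a half-plane, which is at most $t/(\pi|z-z'|)$. Note that $\omega$ is locally in $L^{3/2}$.

Let $v$ be bounded, with finite Dirichlet integral, and suppose that $-\Delta v=F\in L^1(S)$ with Neumann conditions. A cosine expansion in $t$ gives
$$v_s=-\int_{\{s'<s\}}F+\int_S\partial_sN\,F,\qquad v_t=\int_S\partial_tN\,F . \tag{12}$$
These derivatives are continuous up to the edges wherever $F$ is locally in $L^3$. In the integrals involving $N$, any function of $s'$ may be subtracted from $F$.

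Apply (12) to $F=\lambda_k^\varepsilon\rho\varphi_k$, whose $L^1$ norm is $O(\varepsilon)$. By Lemmas 2.1 and A.1,
$$\big\|F-\lambda_k\varepsilon^2h^2u_k\big\|_{L^3(B_s)}=o(\varepsilon^2h^2). \tag{13}$$
By (11) and Hölder's inequality, both integrals involving $N$ are $o(\varepsilon^2h^2)$. In particular, $\varphi_{k,t}=o(\varepsilon^2h^2)$.

The remaining term in (12) is $-\lambda_k^\varepsilon$ times the integral of $\varphi_k$ over $f(\{s'<s\})$. By Lemma A.1(i), this region differs from $\Omega_\varepsilon\cap\{x<\xi\}$ by an area $O(\varepsilon^3h^2)$. By (6), the term is therefore $\varepsilon hu_k'+o(\varepsilon h^2)$. In case (P) with $\xi>1/2$, we integrate over the complementary region instead, using $\int\varphi_k=0$. Thus, in both cases (L) and (P),
$$\varphi_{k,s}=\varepsilon h\,(u_k'+o(h)). \tag{14}$$

Let $U=S$ in case (P). In case (L), let $U=\{\xi\in I'\}$, where $I'$ is a slightly larger interval. On $U$, integrate by parts in $t'$ in the formula for $v_t$. This is legitimate by (10) and Lemma A.1(ii), because $G$ vanishes to first order at $t'=0,1$. We have $F_t=\lambda_k^\varepsilon(\rho_t\varphi_k+\rho\varphi_{k,t})$, and the second term is $o(\varepsilon^4h^4)$ in $L^3(B_s)$. Hence
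$$\varphi_{k,t}=\lambda_k^\varepsilon\int_UG\,\rho_t\varphi_k+t(1-t)\,o(\varepsilon^4h^4). \tag{15}$$

The kernel $\int G\,ds'$ is the Dirichlet Green function of $-d^2/dt^2$ on $(0,1)$. It maps $t$ to $m_+$ and $1-t$ to $m_-$. In the smooth case, Lemma A.1(iii), (11) and slow variation therefore give
$$\varphi_{k,t}=2\lambda_k\varepsilon^4h^3\big[u_kq+t(1-t)\,o(1)\big], \tag{16}$$
with $q$ as in (1). Equations (14) and (16) prove (2). They also prove (3) when $\xi$ stays in a compact subinterval of $(0,1)$.

### A.4 Proof of Theorem 5.1

Fix $\psi\in C_c(0,1)$ and $\chi\in C[0,1]$, and use case (L) with $\operatorname{supp}\psi\subset I$. We claim that
$$\varepsilon^{-4}\int_S\psi(\xi)\chi(t)\,J\ \longrightarrow\ 2\int_0^1\chi(t)\int\psi h^3W\,\big(m_+(t)\,d\mu_+-m_-(t)\,d\mu_-\big)\,dt . \tag{17}$$

Cover $U$ by boxes $B_j$ with integer $j$. The kernels $P_\pm$ are locally in $L^{3/2}$ and decay exponentially. By (9), the measures $\nu_\pm$ have mass $O(\varepsilon)$ within distance $c/\varepsilon$ of $U$. Minkowski's inequality gives
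$$\sum_j\|M\|_{L^{3/2}(B_j)}=O(\varepsilon).$$

Now insert (8) in (15), and use (13) and Hölder's inequality on each box. Since $\int G\,dz\le1/8$ and $U$ has length $O(1/\varepsilon)$, we obtain
$$\varphi_{k,t}=2\lambda_k\varepsilon^2\int_UG\,h^2u_kM+o(\varepsilon^3)\qquad\text{in }L^1(\{\xi\in I\}). \tag{18}$$
In particular, the $L^1$ norm of $\varphi_{k,t}$ on this set is $O(\varepsilon^3)$. By (14), we may therefore replace $J$ in (17) by $\varepsilon h(u_1'\varphi_{2,t}-u_2'\varphi_{1,t})$.

Substitute (18) and (8), and use Fubini's theorem to make the integral against $\nu_\pm$ the outer one. By slow variation, all the functions of $\xi$ may be evaluated at the outer variable. The error is $o(1)$ times a mass $O(\varepsilon)$, plus an exponentially small term. The inner integrals of $G$ and $P_\pm$ produce $\int\chi m_\pm\,dt$. Now (9) gives (17).

A continuous injection of a connected open planar set either preserves orientation everywhere or reverses it everywhere. Along a subsequence, we therefore have $J\ge0$ throughout $S$ for every $\varepsilon$, or $J\le0$ throughout $S$ for every $\varepsilon$.

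Take $\psi,\chi\ge0$ in (17), and recall that $h^3W>0$. In the first case we obtain $(1+t)\mu_+\ge(2-t)\mu_-$ for all $t\in(0,1)$. Letting $t\to0$ gives $\mu_+\ge2\mu_-$. In the second case the inequality is reversed, and letting $t\to1$ gives $\mu_-\ge2\mu_+$. ∎

### A.5 Proof of Proposition 5.4 near the corners

Let $\Omega$ be pointed. By symmetry, it suffices to prove (3) for $\xi\le1/2$. Equations (14) and (16) are not enough here, because the two products in $J$ cancel to leading order. We remove this cancellation by passing to a combination of the eigenfunctions.

Let $c_k=\varphi_k(p_0)$, so that $c_k\to u_k(0)\ne0$. Define
$$v=\frac{\varphi_2}{\lambda_2^\varepsilon c_2}-\frac{\varphi_1}{\lambda_1^\varepsilon c_1},\qquad E=\frac{\varphi_2}{c_2}-\frac{\varphi_1}{c_1}.$$
Then $-\Delta v=\rho E$. The one-dimensional counterparts are
$$V=\frac{u_2}{\lambda_2u_2(0)}-\frac{u_1}{\lambda_1u_1(0)},\qquad e=\frac{u_2}{u_2(0)}-\frac{u_1}{u_1(0)} .$$
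By Lemma 2.1, $e/x^2$ extends continuously to $[0,1]$. By (6), $hV'=-\int_0^xhe$, so $V'=O(x^3)$ for $x\le1/2$.

Integrate (14) along the midline from $-\infty$, and then integrate (16) in $t$. This gives $\varphi_k-c_k=u_k(\xi)-u_k(0)+o(\xi^2)$. Therefore, throughout $S$,
$$E=e+o(\xi^2),\qquad E_t=O(\varepsilon^4h^3).$$
Since $h\le C\xi$, Lemma A.1(iii) now gives
$$(\rho E)_t=2\varepsilon^4h^3\big[e\,(t\kappa_+-(1-t)\kappa_-)+o(\xi^2)\big].$$

Apply (12) to $v$. The first term in $v_s$ is $-\varepsilon\int_0^\xi he+o(\varepsilon\xi^4)$, and the second is $O(\varepsilon^2h^2\xi^2)$. In $v_t$, integrate by parts as in Appendix A.3. For $\xi\le1/2$, we obtain
$$v_s=\varepsilon h\,(V'+o(\xi^3)),\qquad v_t=2\varepsilon^4h^3\big[eq+t(1-t)\,o(\xi^2)\big].$$

We have the exact identity $J=\lambda_2^\varepsilon c_2\,(\varphi_{1,s}v_t-\varphi_{1,t}v_s)$. Using (14), (16) and $u_1'=O(\xi)$, it becomes
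$$J=2\varepsilon^5h^4\big[\lambda_2u_2(0)\,(u_1'e-\lambda_1u_1V')\,q+t(1-t)\,o(\xi^3)\big].$$
Direct substitution shows that $\lambda_2u_2(0)(u_1'e-\lambda_1u_1V')=W$. Finally, $W\ge c\xi^3$ by Lemma 2.1. This proves (3). ∎

### A.6 Proof of Theorem 6.1

Use the coordinates $(a,t)$ from the proof of Theorem 5.3(a), and put $x_a=\xi(\sigma_a(1/2))$. By (2), $\xi$ changes by $O(\varepsilon^4h^2)$ along a level curve. All estimates below are uniform in $a$, and functions of $x$ are evaluated at $x_a$.

**The first step.** The joint density of $(a,t)$ is
$$\frac{\rho}{\varepsilon\,\varphi_{1,s}}=(1+o(1))\frac h{u_1'} . \tag{19}$$
Thus $p(a)=(1+o(1))h/u_1'$. We also have $da=(1+o(1))u_1'\,dx_a$ and $a=u_1+o(1)$. Since $Y_1$ has mean zero, $T$ can be computed by integrating from the nearer endpoint. By (6), $T(a)=(1+o(1))hu_1'/\lambda_1$. Consequently,
$$\sqrt{p/T}\,da=(1+o(1))\sqrt{\lambda_1}\,dx_a,\qquad Z\to\sqrt{\lambda_1},$$
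$$\hat x(a)=x_a+o(1),\qquad Z\sqrt{pT}=(1+o(1))h .$$
As $h$ is concave, $\hat h\to h$ uniformly. Moreover, $\hat h(0)=\hat h(1)=0$.

**The second step.** By (19), the conditional law of $t$ given $a$ is uniform, up to a factor $1+o(1)$. Since $\varphi_2$ increases along the level curve, $\hat t=t+o(1)$.

**The third step.** By (3) and (4), the derivative of $\varphi_2$ along the level curve is $(1+o(1))\,q$, multiplied by a positive factor that depends only on $a$ and $\varepsilon$. The conditional median is attained at $t=1/2+o(1)$. We have $\int_0^{1/2}m_+=7/384$ and $\int_0^{1/2}m_-=9/384$, so
$$\beta=\frac{\int_0^{1/2}q\,dt}{\int_0^1q\,dt}+o(1)=\frac{7\kappa_+-9\kappa_-}{16(\kappa_+-\kappa_-)}+o(1).$$
In particular, $1-2\beta\ge1/8+o(1)$, and $\gamma$ converges uniformly to the continuous function
$$\gamma_0=\frac{\kappa_+-\kappa_-}{2(\kappa_++\kappa_-)} .$$
The center line $c_0=(g_++g_-)/2-l$ vanishes at $0$ and $1$, and satisfies $c_0''=\gamma_0h''$.

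It remains to show that $\hat c\to c_0$. For a bounded function $\eta$, and a continuous concave function $H$ vanishing at $0$ and $1$, let $A(\eta,H)$ solve $A''=\eta H''$ with zero boundary values. Positivity of the Green function gives $|A(\eta,H)|\le\|\eta\|_\infty H$. If $\eta\in C^2[0,1]$, then
$$A(\eta,H)=\eta H-2\int_0^x\eta'H+\int_0^x\!\int_0^{x'}\eta''H+\text{a linear function},$$
so $A(\eta,H)$ is continuous in $H$ for the uniform norm. Approximating $\gamma_0$ uniformly by $C^2$ functions, we conclude that $\hat c=A(\gamma,\hat h)\to A(\gamma_0,h)=c_0$ uniformly.

Finally, by Lemma A.1(i), the point $(x,\varepsilon y)$ with coordinates $(a,t)$ satisfies $x=x_a+o(1)$ and $y-l(x)=c_0+(t-\frac12)h+o(1)$. Comparing this with the definition of $\mathcal D$ completes the proof. ∎

## References

- V. E. Adler. A modification of Crum's method. *Theoret. and Math. Phys.* 101, 1994.
- L. Ambrosio, N. Gigli and G. Savaré. Metric measure spaces with Riemannian Ricci curvature bounded from below. *Duke Math. J.* 163, 2014.
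- J. Bates. The embedding dimension of Laplacian eigenfunction maps. *Appl. Comput. Harmon. Anal.* 37, 2014.
- M. Belkin and P. Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. *Neural Comput.* 15, 2003.
- Y.-C. Chen and M. Meilă. Selecting the independent coordinates of manifolds with large aspect ratios. arXiv:1907.01651, 2019.
- R. R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 2006.
- C. J. Dsilva, R. Talmon, R. R. Coifman and I. G. Kevrekidis. Parsimonious representation of nonlinear dynamical systems through manifold learning: a chemotaxis case study. *Appl. Comput. Harmon. Anal.* 44, 2018.
- N. García Trillos and D. Slepčev. A variational approach to the consistency of spectral clustering. *Appl. Comput. Harmon. Anal.* 45, 2018. Numbering as in arXiv:1508.01928.
- S. Gerber, T. Tasdizen and R. Whitaker. Robust non-linear dimensionality reduction using successive 1-dimensional Laplacian eigenmaps. *ICML*, 2007.
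- Y. Goldberg, A. Zakai, D. Kushnir and Y. Ritov. Manifold learning: the price of normalization. arXiv:0806.2646, 2008.
- *Interior and boundary hot spots in dimensions two and higher.* arXiv:2612.20350, 2026.
- D. Jerison. Locating the first nodal line in the Neumann problem. *Trans. Amer. Math. Soc.* 352, 2000.
- P. Kalinay and J. K. Percus. Corrections to the Fick–Jacobs equation. *Phys. Rev. E* 74, 2006.
- D. Krejčiřík and M. Tušek. Location of hot spots in thin curved strips. *J. Differential Equations* 266, 2019.
- Y. Li. Strict hot spots and absence of interior critical points on simply connected planar Hölder domains. arXiv:2611.29324, 2026.
- M. Meilă and H. Zhang. Manifold learning: what, how, and why. arXiv:2311.03757, 2023.
- Ch. Pommerenke. *Boundary Behaviour of Conformal Maps.* Springer, 1992.
- J. W. Portegies. Embeddings of Riemannian manifolds with heat kernels and eigenfunctions. *Comm. Pure Appl. Math.* 69, 2016.
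- M. Rosenblatt. Remarks on a multivariate transformation. *Ann. Math. Statist.* 23, 1952.
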